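# When Instrumental Variables Match Randomised Experiments: A Dichotomy for Learning Causal Functions and Decision Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) regression recovers causal effects from confounded offline data, but it must invert an unknown smoothing operator. We determine the model classes for which this inversion costs nothing in the convergence rate. The criterion is geometric: the class must be a countable union of Lipschitz graphs over finitely many action coefficients. For such a class, every rate attainable in a randomised experiment is also attainable from an unknown, uniformly complete instrument, and the first stage only needs a fixed accuracy. Every other Borel class contains a compact subclass that is learnable at rate $N^{-1/2}$ in a randomised experiment, but not with any smoothing first stage, even a known one. A parallel dichotomy holds for minimax rates. We show that neural networks, including ReLU networks of unknown depth and width, satisfy the criterion. For them, one estimator is $\sqrt N$-consistent, is asymptotically Gaussian, and yields a policy with $O_{\mathbb P}(N^{-1/2})$ suboptimality under every complete instrument. No identification of the weights, rank condition or nuisance rate is assumed.

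## 1 Introduction

Decision policies are often learnt from records in which actions were not randomised. Suppose that a hospital wants to learn a dosing rule from past treatments. Doctors give larger doses to patients who look frail, and frailty is not recorded. A regression of recovery on dose may then suggest that a useful drug is harmful.

An *instrumental variable* (IV) shifts the action without otherwise being related to the outcome. The prescribing habit of a randomly assigned doctor is an example. Instruments can identify the causal function in the presence of hidden confounders (Newey and Powell, 2003), but they bring two statistical difficulties. The data reveal the causal function only after it has been averaged over actions. Moreover, the distribution that does the averaging, called the *first stage*, must itself be learnt.

Shao, Soleymani, Quinzan and Kwiatkowska (2024) set the goal of overcoming both difficulties, so that IV regression with neural networks has the same guarantees as learning without confounding. Their algorithm, DML-IV, uses double machine learning (DML). Its $N^{-1/2}$ guarantees are stated for a finite-dimensional model, with nuisance errors of order $o(N^{-1/4})$ and a non-singular Jacobian. This leaves the goal open, because network weights are not identified and network Jacobians are often singular. There is also a gap in the argument. The score is a square that vanishes at the truth, so the Jacobian and the variance in their Condition C.1 are both zero. We do not use their theorems.

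In this work, we ask for which model classes an instrument gives the same rates as randomisation. We give a necessary and sufficient condition that requires no convexity or smoothness of the class and does not involve the first stage.

**Novel Contributions.**

- We prove that instruments match randomised experiments, on all subclasses and at all rates, exactly when the class is a countable union of Lipschitz graphs. For minimax rates, the condition is a single Lipschitz graph (Theorem 3.6).
- We characterise the classes on which IV regression attains the rate $N^{-1/2}$. If this rate is attainable for one known smoothing first stage, then a single estimator attains it for all uniformly complete first stages (Theorem 3.7).
- We prove $\sqrt N$-consistency and asymptotic normality for neural networks of unknown architecture under any complete instrument (Theorem 3.9).
- We derive suboptimality bounds, and transfer the dichotomy to entropy-regularised policy learning (Theorem 3.10).

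These results concern statistical information. The estimators are not computationally efficient.

### 1.1 Related Works

**IV Regression.** For smoothness classes, ill-posedness makes IV regression slower than ordinary regression (Hall and Horowitz, 2005; Chen and Reiss, 2011). Our lower bounds use the reduction of Chen and Reiss to indirect regression. Dikkala et al. (2020) treat general classes, with bounds that involve a class of test functions and, for the $L^2$ error, a measure of ill-posedness. Rates for kernel methods (Meunier et al., 2024; Baquet and Van Bever, 2026) and deep features (Kim et al., 2025) rest on link conditions and on regularity of the first stage. Ghassami et al. (2025) use debiasing to make the first-stage error second order. These works give rates under sufficient conditions. We know of no earlier characterisation of the classes for which confounding leaves the rates unchanged.

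**Finite-Dimensional Models.** For identified parameters of full rank, $\sqrt N$-consistency without a first-stage rate is classical (Newey, 1990; Domínguez and Lobato, 2004). The DML analysis in Shao (2026) also uses an identifiability condition. In deterministic inverse problems, Alberti et al. (2023) obtain stability from finitely many measurements on low-dimensional manifolds. Our network theorem combines these ideas with a decomposition of the set of networks into such manifolds.

**Rates for General Classes.** The second stage of our algorithm is a tournament in the style of Le Cam (1973) and Birgé (2006), tuned by the method of Lepski (1990). Selecting the first hypothesis that the data do not reject is an old device (see Cover, 1973; Dembo and Peres, 1994). Rates with instance-dependent constants are studied by Bousquet et al. (2021) for classification and by Heinrich and Kahn (2018) for mixtures. Our hard subclass adapts the perfect-set argument for open colourings (Feng, 1993).

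**Offline Bandit.** Chen et al. (2023) learn pessimistic policies from confounded data under coverage and test-function conditions. Lin and Syrgkanis (2026) study policy improvement when the instrument does not identify the causal function. We work under identification.

## 2 Preliminaries

### 2.1 Notation

Contexts lie in $\mathcal C=[0,1]^{d_C}$, instruments in $\mathcal Z=[0,1]^{d_Z}$, and actions in a Borel set $\mathcal A\subseteq\mathbb R^{d_A}$. Fix reference probability measures $\nu$ on $\mathcal C$ and $\mu$ on $\mathcal A$. Either may be discrete. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\nu\otimes\mu)$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The sample average is $\hat{\mathbb E}$.

Let $(e_i)$ be an orthonormal basis of $L^2(\mu)$, padded with zeros if it is finite. The *action coefficients* of $v\in L^2$, and the associated projections, are
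$$v_i(c)=\int v(c,a)e_i(a)\,d\mu(a),\qquad P_nv=\sum_{i\le n}v_i(c)e_i(a).$$
A *class* $\mathcal H$ is any subset of $\{h\in L^2:|h|\le1\}$.

### 2.2 Contextual IV Setting

The dataset consists of $N$ independent copies of $(C,Z,A,R)$: context, instrument, action and outcome. The target is the bounded function $h_0(c,a)=\mathbb E[R\mid do(A=a),C=c]$.

**Assumption 2.1.** For some finite constants $\kappa,\sigma$, unknown to the learner:

- (a) $\mathbb E[R-h_0(C,A)\mid C,Z]=0$;
- (b) $(C,A)$ has a density at most $\kappa$ with respect to $\nu\otimes\mu$;
- (c) $\mathbb E[e^{|R|/\sigma}\mid C,Z]\le2$.

A distribution and a function $h_0$ satisfying this assumption form an *instance*. Its *first stage* is the law $Q$ of $(C,Z,A)$. The operator $Tv=\mathbb E[v(C,A)\mid C,Z]$ maps $L^2$ into $L^2(Q)$ with norm at most $\sqrt\kappa$. Its adjoint is defined by $\langle T^*q,v\rangle=\mathbb E[q(C,Z)v(C,A)]$. It satisfies $|T^*q|\le\kappa\|q\|_\infty$, and $T^*(bq)=b\,T^*q$ for bounded functions $b$ of the context.

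**Definition 2.2.** A first stage is *complete* if $T$ is injective. It is *uniformly complete* if, for every $i$ and $\eta>0$, some continuous $q$ on $\mathcal C\times\mathcal Z$ satisfies
$$\|T^*q(c,\cdot)-e_i\|_\mu\le\eta\quad\text{for $\nu$-almost every }c.\tag{1}$$
It is *smoothing* if $\|T(I-P_n)\|_{\rm op}\to0$.

Uniform completeness implies completeness, and the two coincide when there are finitely many contexts. In that case, smoothing means that $T$ is compact. More generally, a continuous positive density on a compact domain that is complete at every context is both uniformly complete and smoothing (Appendix A.1). We impose no modulus of continuity and no bound on the ill-posedness.

### 2.3 Offline IV Bandit

A policy $\pi$ assigns an action distribution to each context. Its value $V(\pi)$ is the mean of $h_0(C,A)$ when $C\sim\mathbb P_{\rm test}$ and $A\sim\pi(\cdot\mid C)$. Its suboptimality in a policy class $\Pi$ is $\mathrm{subopt}(\pi)=\sup_{\pi'\in\Pi}V(\pi')-V(\pi)$.

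### 2.4 Attainable Rates

A *rate* is a non-increasing sequence $r_N\to0$ with $r_N\ge N^{-1/2}$ and $\sup_N r_N/r_{2N}<\infty$. An estimator *attains* $r$ on a family of instances if $\|\hat h-h_0\|=O_{\mathbb P}(r_N)$ on each of them. We consider three families, always with $h_0\in\mathcal H$. We say that $r$ is attainable on $\mathcal H$:

- *without confounding*, if it is attained in the randomised experiment, where $(C,A)\sim\nu\otimes\mu$ and $R=h_0(C,A)+\xi$ with independent $\xi\sim\mathcal N(0,1)$;
- *with the known first stage $Q$*, if it is attained on all instances with first stage $Q$;
- *from instruments*, if one estimator attains it on all uniformly complete instances.

The rate is attained *uniformly* if, for each fixed first stage and $\sigma$, the $O_{\mathbb P}$ bound is uniform over the instances. This is the minimax notion.

The *Gaussian experiment* of $Q$ consists of the instances with $(C,Z,A)\sim Q$ and $R=Th_0(C,Z)+\xi$. The randomised experiment is the Gaussian experiment of a uniformly complete first stage (Appendix A.1). Hence any rate attainable from instruments is attainable without confounding. Our question is when the converse holds.

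## 3 Matching the Unconfounded Rate

The answer depends on the following property of the class. All proofs are in Appendix A.

**Definition 3.1.** A set $K\subseteq L^2$ is a *Lipschitz graph of order $n$* if
$$\|h-h'\|\le n\,\|P_n(h-h')\|\qquad\text{for all }h,h'\in K.\tag{2}$$
A set is a *σ-Lipschitz graph* if it is covered by countably many Lipschitz graphs, of any orders.

On a Lipschitz graph, the whole function depends in a Lipschitz way on its first $n$ action coefficients. Those coefficients may be arbitrary functions of the context. Property (2) passes to closures and to larger $n$. Changing the basis only changes the order, because $\|P_n(I-P'_m)\|_{\rm op}\to0$ as $m\to\infty$ for the projections $P'_m$ of any other basis.

### 3.1 Pairwise Score

Let $K$ be a Lipschitz graph of order $n$. Suppose that we have bounded functions $q_1,\dots,q_n$ such that
$$q_i\text{ satisfies (1) with }\eta=1/(2n^3).\tag{3}$$
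This accuracy does not depend on $N$. To compare candidates $h$ and $h'$, put $v=h-h'$ and define
$$f_v(c,z)=\sum_{i\le n}v_i(c)q_i(c,z),\qquad U(h,h')=\hat{\mathbb E}\Big[f_v(C,Z)\Big(R-\tfrac12(h+h')(C,A)\Big)\Big].$$
Then $U(h',h)=-U(h,h')$, and a positive value favours $h$. At $h=h_0$, the signal and the bias caused by the first stage are both proportional to $\|v\|^2$. A fixed accuracy therefore preserves the sign of the mean at every scale.

**Lemma 3.2 (Pairwise tests).** Let the class $K$ be a Lipschitz graph of order $n$, let the non-random $q_i$ satisfy (3), and put $L=16n^2$. There is $\gamma>0$, depending only on $n,\kappa,\sigma$ and $\max_i\|q_i\|_\infty$, such that for $h,h'\in K$,
$$\mathbb P\big(U(h,h')\le0\big)\le e^{-\gamma N\|h-h'\|^2}\quad\text{whenever }\|h-h'\|\ge L\|h-h_0\|.\tag{4}$$
In the randomised experiment, (4) holds for every class $K$, with $L=4$ and an absolute constant $\gamma$, if $f_v$ is replaced by $v(C,A)$.

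### 3.2 Learning Causal Effects through Tournaments

We first record what the existence of an estimator says about the size of a class.

**Definition 3.3.** A compact class $K$ is *$r$-regular with constant $k\ge1$* if the following holds for all integers $m\ge1$ and all $t\ge kr_m$. Every subset of $K$ with pairwise distances greater than $2kr_m$ has at most $\exp(kmt^2)$ points in any closed ball of radius $t$.

**Lemma 3.4.** If $r$ is attained on $\mathcal H$ in the Gaussian experiment of some first stage, then $\mathcal H$ is covered by countably many $r$-regular sets. If it is attained uniformly, one set suffices.

For a σ-Lipschitz graph, intersecting the two covers and taking closures gives the input of the following algorithm.

> **Algorithm 1: Tournament IV regression**
>
> **Input:** the dataset, and non-empty pieces $K_1,K_2,\dots$, each an $r$-regular Lipschitz graph.
>
> 1. Select the first piece $K$ accepted by the test of Lemma A.1. Let $n$ be its order, $k$ its constant, and $L=16n^2$.
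> 2. For each $i\le n$, select the first polynomial $q_i$ accepted by the test of (3) in Lemma A.2.
> 3. For $m=1,2,4,\dots\le N$, fix a maximal set $S_m\subseteq K$ with pairwise distances greater than $2kr_m$. Let $\hat h_m$ minimise over $S_m$ the quantity $\Delta_m(h)=\max\{\|h-h'\|:h'\in S_m,\ U(h,h')\le0\}$.
> 4. Return $\hat h=\hat h_m$ for the largest such $m$ with $\|\hat h_m-\hat h_l\|\le8Lkr_l$ for all powers of two $l\le m$.

**Lemma 3.5 (Finite-sample bound).** Let $K$ be $r$-regular with constant $k$, let $h_0\in K$, and suppose that (4) holds for some $L\ge1$. For every power of two $m\le\min\{N,\gamma N/(8k)\}$, steps 3 and 4 give
$$\mathbb P\big(\|\hat h-h_0\|>12Lk\,r_m\big)\le4e^{-\gamma N/(2m)}.$$

Thus, once (3) holds, confounding changes only the constants. We can now state the main result. Recall that an analytic set is a continuous image of $\mathbb N^{\mathbb N}$, and that every non-empty Borel subset of $L^2$ is analytic.

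**Theorem 3.6 (Dichotomy).** Let $\mathcal H$ be an analytic class.

- **(A)** If $\mathcal H$ is a σ-Lipschitz graph, then on every subclass of $\mathcal H$, the rates attainable from instruments are exactly those attainable without confounding.
- **(B)** Otherwise, $\mathcal H$ has a compact subclass on which $N^{-1/2}$ is attainable without confounding, but is not attainable with any known smoothing first stage. In particular, it is not attainable there from instruments.

For compact $\mathcal H$, both statements also hold with "attainable" replaced by "uniformly attainable" and "σ-Lipschitz graph" by "Lipschitz graph".

At the rate $N^{-1/2}$ we can characterise the class itself, without passing to subclasses and without any measurability condition.

**Theorem 3.7 (The rate $N^{-1/2}$).** For any class $\mathcal H$, the following are equivalent.

1. $N^{-1/2}$ is attainable with some known smoothing first stage.
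2. $N^{-1/2}$ is attainable from instruments.
3. $\mathcal H$ is a σ-Lipschitz graph, and $N^{-1/2}$ is attainable without confounding.

If $\nu$ has finite support, they are equivalent to $\mathcal H$ being a σ-Lipschitz graph.

### 3.3 Neural Networks

In this subsection, $\nu\otimes\mu$ is Lebesgue measure on $[0,1]^d$. An *architecture* is a locally Lipschitz map $(\theta,x)\mapsto h_\theta(x)$ on $\mathbb R^p\times[0,1]^d$ that is definable in an o-minimal expansion of the real field. By Wilkie (1996), this includes all finite networks built from affine maps, products, ReLU, max pooling, sigmoid, tanh and softmax. Let $\mathcal F$ be the set of all functions computed by a countable list of architectures, for example ReLU networks of all depths and widths.

Write $\mathbb B$ for the closed unit ball of $\mathbb R^s$, where $s\ge0$. A *patch* is a map $u\mapsto g_u\in\mathcal F$ on $2\mathbb B$ that is Lipschitz in the supremum norm, is continuously differentiable into $L^2$, and satisfies
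$$\|P_W(g_u-g_{u'})\|\ge c\,|u-u'|.\tag{5}$$
Here $c>0$, and $P_W$ is the orthogonal projection onto some finite-dimensional subspace $W\subseteq L^2$.

**Lemma 3.8.** There are countably many patches whose images of $\mathbb B$ cover $\mathcal F$. Consequently, $\mathcal F$ is a σ-Lipschitz graph.

Every network is covered, including those with dead or redundant units. Since patches are finite-dimensional, ordinary completeness is enough for estimation.

**Theorem 3.9 (Convergence for neural networks).** There is an estimator $\hat h\in\mathcal F$ such that, on every complete instance with $h_0\in\mathcal F$,
$$\|\hat h-h_0\|_\infty=O_{\mathbb P}(N^{-1/2}).$$
Moreover, $\sqrt N(\hat h-h_0)$ converges in distribution in $L^2$ to a centred, possibly degenerate, Gaussian element.

The constants depend on the instance. Section 4 shows that this dependence cannot be removed.

### 3.4 Suboptimality Bounds

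The regression guarantees give guarantees for policies. For regularised policies, the implication also runs in reverse. Define the *regularised value* as $V(\pi)-\int\mathrm{KL}(\pi(\cdot\mid c)\,\|\,\mu)\,d\nu(c)$, with $\mathbb P_{\rm test}=\nu$.

**Theorem 3.10 (Suboptimality).**

- (a) Suppose that, for each $\pi\in\Pi$, the test law of $(C,A)$ has a density of $L^2$ norm at most $\Gamma$. If $\mathcal H$ is a σ-Lipschitz graph and $r$ is attainable without confounding, then one learner has suboptimality $O_{\mathbb P}(r_N)$ on every uniformly complete instance.
- (b) In Theorem 3.9, the policy $\hat\pi(c)\in\arg\max_a\hat h(c,a)$ has suboptimality $O_{\mathbb P}(N^{-1/2})$ among all policies, simultaneously for all test distributions.
- (c) Suppose that $\int h(c,a)\,d\mu(a)=0$ for all $h\in\mathcal H$. In each family of Section 2.4, regularised suboptimality $O_{\mathbb P}(r_N^2)$ among all policies is attainable if and only if the estimation rate $r$ is. Theorem 3.6 therefore also holds for regularised policy learning, with the rates squared.

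## 4 Examples

**Finitely many actions.** Here $P_n=I$ for large $n$, so every class is a Lipschitz graph. Whatever the dependence on the context, a uniformly complete instrument gives the unconfounded rates, both pointwise and minimax.

**Heterogeneous response curves.** Let $G\subseteq L^2(\mu)$ be a Lipschitz graph, such as a subset of a finite-dimensional space or the image of a patch. Integrating the square of (2) over contexts shows that $\{h:h(c,\cdot)\in G\text{ for all }c\}$ is a Lipschitz graph. Thus the parameters of the response curve may vary nonparametrically with the context, at no cost in rate from confounding.

**Convex classes.** Suppose that a closed convex class is a σ-Lipschitz graph. By Baire's theorem, some non-empty relatively open subset satisfies (2). Shrinking the class towards a point of that subset shows that the whole class satisfies (2). With finitely many contexts, the class must then be finite-dimensional. In that setting, infinite-dimensional Hölder, Sobolev and kernel balls fall under (B).

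**Decision stumps.** Take one context, $\mu$ uniform on $[0,1]$, and $h_\theta(a)=\mathbf 1\{a>\theta\}$ for $\theta\in[0,1]$. Since $\|h_\theta-h_{\theta'}\|^2=|\theta-\theta'|$, the class is $N^{-1/2}$-regular, so this rate is attainable without confounding. The normalised differences converge weakly to zero as $|\theta-\theta'|\to0$. Hence a Lipschitz graph contains only finitely many stumps. By Theorem 3.7, no smoothing first stage allows the $L^2$ rate $N^{-1/2}$, although the model has one parameter.

**Non-uniformity for ReLU networks.** In the same setting, the functions $(w-|a-\frac12|)_+$, $0\le w\le\frac12$, use three ReLU units with bounded weights. After normalisation they converge weakly to zero as $w\to0$, so they do not form a Lipschitz graph. By Lemma A.3, no smoothing first stage allows the rate $N^{-1/2}$ uniformly over them.

## 5 Conclusion

We have characterised the model classes for which instruments give the same convergence rates as randomised experiments. For these classes, the first stage needs only a fixed accuracy. They include neural networks of unknown architecture, which gives $N^{-1/2}$ guarantees for both the causal function and the learnt policy.

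Two questions remain. The first is whether these rates can be attained in polynomial time with a regression oracle. The second concerns the stronger assumption that the noise is independent of the instrument given the context. Our upper bounds apply under it, but our lower bounds use only the conditional mean restriction.

## Impact Statement

This work is theoretical. Its guarantees assume a valid instrument and a correctly specified class, and their constants can be large when the instrument is weak.

# Appendix

## A Omitted Proofs

### A.1 First Stages

Under uniform completeness, the closure of the range of $T^*$ contains $b(c)e_i(a)$ for every $i$ and every bounded $b$. The range is therefore dense, and $T$ is injective. Conversely, if $T$ is injective, then $T^*$ maps the continuous functions onto a dense subspace. When $\nu$ has finite support, this gives (1).

If the conditional densities of $A$ given $(C,Z)$ lie in a compact set $D\subseteq L^2(\mu)$, then the first stage is smoothing. Indeed, Cauchy–Schwarz gives
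$$\|T(I-P_n)\|_{\rm op}\le\sqrt\kappa\,\sup_{p\in D}\|(I-P_n)p\|_\mu\to0.$$

*Continuous densities.* Let $\mathcal A$ be compact. Let $(C,Z,A)$ have a continuous positive density $p$ with respect to $\nu\otimes\lambda\otimes\mu$, for a probability measure $\lambda$ on $\mathcal Z$. This first stage is smoothing by the preceding bound. Suppose also that the kernel $p(c,\cdot,\cdot)$ is injective on $L^2(\mu)$ for every $c$. At each $c$, some continuous $q(z)$ then makes $\|\int q(z)p(c,z,\cdot)\,d\lambda-e_i\|_\mu<\eta$. The same $q$ works on a neighbourhood of $c$. A finite partition of unity on $\mathcal C$ gives (1).

*The randomised experiment.* Take $(C,A)\sim\nu\otimes\mu$ and $Z=\iota(A)$ for a Borel injection $\iota:\mathcal A\to\mathcal Z$. Then $Tv=v(C,A)$. Continuous functions of $Z$ are dense in $L^2(\mu)$, so (1) holds.

*A smoothing, uniformly complete first stage always exists.* Choose $\mu$-centred functions $w_j$ with $w_1=0$ and $|w_j|\le2^{-j}$, such that the functions $1+w_j$ span a dense subspace of $L^2(\mu)$. Independently of $C\sim\nu$, let $Z=(1/j,0,\dots,0)$ with probability $2^{-j}$, and then draw $A$ with density $1+w_j$. These densities form a compact set, and each equals $T^*q$ for a continuous $q$.

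### A.2 Tests and Tournaments

**Proof of Lemma 3.2.** Put $v=h-h'$ and $\delta=\|v\|$. We have $T^*f_v=\sum_{i\le n}v_iT^*q_i$. By (3) and Cauchy–Schwarz,
$$\|T^*f_v-P_nv\|\le\frac{\sqrt n\,\delta}{2n^3}\le\frac{\delta}{2n^2}.$$
Together with (2), this gives $\langle T^*f_v,v\rangle\ge\delta^2/(2n^2)$ and $\|T^*f_v\|\le2\delta$. Let $X$ be one summand of $U(h,h')$. By Assumption 2.1(a),
$$\mathbb EX=\tfrac12\langle T^*f_v,v\rangle+\langle T^*f_v,h_0-h\rangle\ge\frac{\delta^2}{4n^2}-\frac{2\delta^2}{16n^2}=\frac{\delta^2}{8n^2}.$$

Let $B=\sqrt n\max_i\|q_i\|_\infty$. Then $|f_v(c,z)|\le B\|v(c,\cdot)\|_\mu\le2B$ and $\mathbb Ef_v^2\le\kappa B^2\delta^2$. Also $|X|\le|f_v|(|R|+1)$. For $0<\tau\le1/(4B\sigma)$, conditioning on $(C,Z)$ and using Assumption 2.1(c) gives $\mathbb E[X^2e^{\tau|X|}]\le\Lambda\delta^2$, where $\Lambda$ depends only on $B,\kappa,\sigma$. Since $e^{-x}\le1-x+x^2e^{|x|}$,
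$$\mathbb Ee^{-\tau X}\le1-\frac{\tau\delta^2}{8n^2}+\tau^2\Lambda\delta^2\le e^{-\gamma\delta^2}$$
for a sufficiently small fixed $\tau$ and $\gamma=\tau/(16n^2)$. Markov's inequality gives (4).

In the randomised experiment, $\mathbb EX=\delta^2/2+\langle v,h_0-h\rangle\ge\delta^2/4$ when $\delta\ge4\|h-h_0\|$. The rest of the argument is the same, conditioning on $(C,A)$. ∎

**Proof of Lemma 3.4.** Let $\tilde h_m$ be the given estimator at sample size $m$, clipped to $[-1,1]$. For integers $k\ge2\kappa$, define
$$H_k=\{h\in\mathcal H:\ \mathbb P_h(\|\tilde h_m-h\|>kr_m)\le1/4\text{ for all }m\}.\tag{6}$$
These sets cover $\mathcal H$, because the error is at most $2$ and finitely many values of $m$ can be absorbed by increasing $k$. Under uniform attainability, one of them equals $\mathcal H$.

Take $J\ge2$ points of $H_k$, with pairwise distances greater than $2kr_m$, in a ball of radius $t\ge kr_m$. The estimator identifies each of them with probability at least $3/4$. The Kullback–Leibler divergence from each $m$-sample law to that of the centre is at most $\kappa mt^2/2$. Fano's inequality gives
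$$\tfrac34\log J\le\tfrac12\kappa mt^2+\log2.$$
The same inequality holds for points of $\overline{H_k}$, by perturbing them into $H_k$ and letting the perturbation tend to zero. Since $mt^2\ge1$ and $\kappa\ge1$, we get $\log J\le2\kappa mt^2\le kmt^2$. As $r_m\to0$ and $\overline{H_k}$ is bounded, it is totally bounded, hence compact. ∎

**Proof of Lemma 3.5.** Fix $m$ as in the statement, and put $x=\gamma N/(2m)\ge4$. By maximality, some $h^*\in S_m$ satisfies $\|h^*-h_0\|\le2kr_m$. Put $t=2Lkr_m$, so that $t^2\ge1/m$. Bound (4) applies to $(h^*,h')$ whenever $\|h'-h^*\|>t$. Summing over the shells $2^jt<\|h'-h^*\|\le2^{j+1}t$ and using $4km\le\gamma N/2$ gives
$$\mathbb P(\Delta_m(h^*)>t)\le\sum_{j\ge0}\exp\big((4km-\gamma N)4^jt^2\big)\le\sum_{j\ge0}e^{-4^jx}\le2e^{-x}.$$
Antisymmetry of $U$ gives
$$\|\hat h_m-h^*\|\le\max\{\Delta_m(\hat h_m),\Delta_m(h^*)\}=\Delta_m(h^*).$$
Thus $\|\hat h_m-h_0\|\le4Lkr_m$, except with probability $2e^{-x}$.

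Apply this to every power of two $l\le m$. The failure probabilities sum to at most $\sum_{i\ge0}2e^{-2^ix}\le4e^{-x}$. Outside these failures, $m$ satisfies the condition in step 4, so the selected index is at least $m$. Hence $\|\hat h-\hat h_m\|\le8Lkr_m$, and the claim follows. ∎

### A.3 Selecting the Piece and the First Stage

Let $\phi_1,\phi_2,\dots$ list the monomials on $\mathcal C\times\mathcal Z$. Define elements of $\ell^2$ by
$$\hat M(h)=\big(2^{-j}\hat{\mathbb E}[\phi_j(C,Z)(R-h(C,A))]\big)_j,\qquad\Phi v=\big(2^{-j}\mathbb E[\phi_j(C,Z)v(C,A)]\big)_j.$$
Then $\mathbb E\hat M(h)=\Phi(h_0-h)$ and $\|\Phi\|_{\rm op}\le\sqrt\kappa$. Monomials determine finite signed measures on a cube, so $\Phi$ is injective under completeness. We write $|\cdot|$ for the $\ell^2$ norm.

Both rules below test the first $N$ candidates and return the first one accepted, or the first candidate if none is accepted. Only finitely many candidates precede the first correct one. It therefore suffices to show that the test of each fixed candidate is consistent.

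**Lemma A.1.** Let $K_1,K_2,\dots$ be non-empty compact subsets of $L^2$, each bounded in the supremum norm. There is a rule that, on every complete instance with $h_0\in\bigcup_lK_l$, returns the first $K_l$ containing $h_0$ with probability tending to one.

*Proof.* Fix $K=K_l$. Let $F_N$ consist of the first $N$ terms of a dense sequence in $K$, and let $\varepsilon_N\to0$ be its covering radius. Accept $K$ if
$$\min_{h\in F_N}|\hat M(h)|\le\sqrt{\varepsilon_N}+N^{-1/4}.$$
Bound the $\ell^2$ norm by the $\ell^1$ norm. A variance bound for the terms in $R$, and Hoeffding's maximal inequality for the terms in $h$, give
$$\max_{h\in F_N}|\hat M(h)-\Phi(h_0-h)|=O_{\mathbb P}\big(\sqrt{\log N/N}\big).$$
If $h_0\in K$, the minimum of $|\Phi(h_0-h)|$ over $F_N$ is at most $\sqrt\kappa\,\varepsilon_N$, so $K$ is accepted with probability tending to one. Otherwise, compactness and injectivity give $\min_{h\in K}|\Phi(h_0-h)|>0$, so $K$ is rejected with probability tending to one. ∎

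**Lemma A.2.** Fix $i$ and $\eta>0$, and enumerate the polynomials in $(c,z)$ with rational coefficients. There is a rule, using only the observations of $(C,Z,A)$, that on every uniformly complete instance returns the first polynomial satisfying (1) with probability tending to one.

*Proof.* Such a polynomial exists. Apply Definition 2.2 with $\eta/2$, then the Weierstrass theorem and the bound $|T^*q|\le\kappa\|q\|_\infty$.

Let $(w_j)$ be a dense sequence in $L^2$ of bounded functions. Condition (1) is equivalent to
$$\mathbb E[q(C,Z)w_j(C,A)]-\langle e_i,w_j\rangle\le\eta\int\|w_j(c,\cdot)\|_\mu\,d\nu(c)\quad\text{for all }j.\tag{7}$$
Indeed, (1) implies (7) by Cauchy–Schwarz. If the inequality in (1) fails on a set $E$ with $\nu(E)>0$, then $w=\mathbf 1_E(T^*q-e_i)$ violates (7), and so does any sufficiently close $w_j$.

Accept $q$ if the empirical version of (7) holds for all $j\le N$ with slack $N^{-1/4}\|q\|_\infty\|w_j\|_\infty$. By Hoeffding's inequality, a valid $q$ is rejected with probability at most $Ne^{-\sqrt N/2}$. By the law of large numbers, an invalid $q$ is rejected with probability tending to one. ∎

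### A.4 The Dichotomy

**Proof of Theorem 3.6(A).** Suppose that $r$ is attainable without confounding on a subclass. By Lemma 3.4, the subclass is covered by countably many $r$-regular Lipschitz graphs. Run Algorithm 1 with these pieces.

By Lemmas A.1 and A.2, with probability tending to one, steps 1 and 2 return a non-random piece containing $h_0$ and non-random polynomials satisfying (3). On this event, the output equals the one computed with those non-random choices, to which Lemmas 3.2 and 3.5 apply. For small fixed $\alpha>0$, take a power of two $m\in(\alpha N/2,\alpha N]$. The definition of a rate gives $r_m\le C_\alpha r_N$. Hence the error is at most $12LkC_\alpha r_N$, except with probability $4e^{-\gamma/(2\alpha)}+o(1)$. Since $\alpha$ is arbitrary, the error is $O_{\mathbb P}(r_N)$. The converse was noted in Section 2.4.

In the uniform version there is one piece, so step 1 is not needed. The success probability of step 2 depends only on the first stage, and $\gamma$ depends only on the first stage, $n$ and $\sigma$. The bound is therefore uniform. ∎

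**Lemma A.3.** Let $Q$ be smoothing, let $G$ be a class, and let $k\ge1$. Suppose that, in the Gaussian experiment of $Q$, some estimator satisfies $\mathbb P_h(\|\hat h-h\|>kN^{-1/2})\le1/4$ for all $h\in G$ and all $N$. Then $G$ is a Lipschitz graph.

*Proof.* Take distinct $h,h'\in G$, and put $v=h-h'$ and $\delta=\|v\|\le2$. Let $N=\lfloor4k^2/\delta^2\rfloor+1\le8k^2/\delta^2$. The balls of radius $kN^{-1/2}$ around $h$ and $h'$ are disjoint, so the two sample laws have total variation distance at least $1/2$. Their Kullback–Leibler divergence is $N\|Tv\|_{L^2(Q)}^2/2$. Pinsker's inequality gives
$$\|Tv\|_{L^2(Q)}\ge N^{-1/2}\ge\delta/(3k).$$
Choose $n\ge6k\sqrt\kappa$ with $\|T(I-P_n)\|_{\rm op}\le1/(6k)$. This choice does not depend on the pair. Then $\sqrt\kappa\,\|P_nv\|\ge\|TP_nv\|_{L^2(Q)}\ge\delta/(6k)$, which implies (2). ∎

**Proof of Theorem 3.7.** Assume statement 1. By Lemma A.3, the sets (6) are Lipschitz graphs. By the proof of Lemma 3.4, their closures are $N^{-1/2}$-regular. The analysis of Algorithm 1 then gives statement 2. Statement 3 follows as well, since statement 2 implies attainability without confounding.

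Statement 3 implies statement 2 by the proof of Theorem 3.6(A), which did not use analyticity. Statement 2 implies statement 1 by the last construction in Appendix A.1.

If $\nu$ has finite support, then $P_n$ has finite rank $D$. On a Lipschitz graph of order $n$, it maps $2km^{-1/2}$-separated points to $(2km^{-1/2}/n)$-separated points. By comparing volumes, a ball of radius $t\ge km^{-1/2}$ contains at most $(1+nt\sqrt m/k)^D$ of them. For $k\ge Dn$, this is at most $\exp(kmt^2)$. Thus every closed class that is a Lipschitz graph is $N^{-1/2}$-regular, and Algorithm 1 gives statement 2. ∎

**Proof of Theorem 3.6(B).** Call a compact class *thin* if every subset of diameter $t$ is a union of three sets of diameter at most $t/2$. In a thin class, a ball of radius $t\ge\rho$ contains at most $3^{\lceil\log_2(t/\rho)\rceil}\le3(t/\rho)^2$ points with pairwise distances greater than $2\rho$. A thin class is therefore $N^{-1/2}$-regular with $k=2$. By Lemmas 3.2 and 3.5, this rate is uniformly attainable on it without confounding. By Theorem 3.7, it remains to find a thin subclass that is not a σ-Lipschitz graph.

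Write $\mathcal H=\chi(\mathbb N^{\mathbb N})$ with $\chi$ continuous. Delete from $\mathbb N^{\mathbb N}$ every cylinder whose image is a σ-Lipschitz graph, and call the remainder $F$. There are countably many cylinders, so the image of the deleted set is a σ-Lipschitz graph. Hence $F$ is non-empty. Moreover, $\chi(O\cap F)$ is not a σ-Lipschitz graph for any cylinder $O$ that meets $F$.

We build cylinders $O_s$ meeting $F$, indexed by finite binary strings, starting from the whole space. Given $O_s$, put $n=|s|+1$. Since $\chi(O_s\cap F)$ is not a Lipschitz graph, there are $x_0,x_1\in O_s\cap F$ with
$$\delta_s:=\|\chi(x_0)-\chi(x_1)\|>n\,\|P_n(\chi(x_0)-\chi(x_1))\|.$$
By continuity, we can choose strictly smaller cylinders $O_{s0}\ni x_0$ and $O_{s1}\ni x_1$ inside $O_s$ with two properties:

- each image $\chi(O_{si})$ has diameter at most $\delta_s/8$;
- every pair in $\chi(O_{s0})\times\chi(O_{s1})$ violates (2) at order $n$.

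Each infinite binary string $\omega$ determines one point of $\mathbb N^{\mathbb N}$, with image $h_\omega$. The map $\omega\mapsto h_\omega$ is continuous and injective, so $K=\{h_\omega\}$ is a compact subclass.

Consider a subset of $K$ of diameter $t>0$, and let $s$ be the longest common prefix of its strings. The subset meets both branches below $s$, so $t\ge3\delta_s/4$. The two branches split it into sets of diameter at most $\delta_s/8\le t/6$. Thus $K$ is thin.

Suppose that $K$ were covered by countably many Lipschitz graphs, which we may take to be closed. By Baire's theorem, one of them would contain all $h_\omega$ with some fixed prefix. These functions include pairs that violate (2) at arbitrarily large orders, a contradiction.

*Uniform version.* Let $\mathcal H$ be compact and not a Lipschitz graph. For each $n$, take $h_n,h_n'\in\mathcal H$ violating (2) at order $n$. Along a subsequence, both converge. Every $P_m$ annihilates the difference of the limits, so the limits equal a common function $h_\infty$. Let $\delta_n$ be the smaller non-zero number among $\|h_n-h_\infty\|$ and $\|h'_n-h_\infty\|$. Pass to a further subsequence in which, for each $n$, all later pairs lie within $\delta_n/8$ of $h_\infty$. Let $K$ consist of these pairs and $h_\infty$.

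Given a subset of $K$ of diameter $t>0$, let $n$ index the first pair that contributes a point other than $h_\infty$. Remove the at most two such points. The remainder has diameter at most $\delta_n/4$, and if it is non-empty then $t\ge7\delta_n/8$. So $K$ is thin. It is not a Lipschitz graph. By (6) and Lemma A.3, $N^{-1/2}$ is not uniformly attainable on $K$ with any smoothing first stage. ∎

### A.5 Neural Networks

We use the following facts about o-minimal expansions of the real field (van den Dries, 1998, Chapters 3, 4, 6 and 7).

- **(O1)** A definable family of non-empty sets has a definable choice function. A definable equivalence relation has a definable set of representatives.
- **(O2)** A definable set is a finite disjoint union of cells, each definably $C^1$-diffeomorphic to an open subset of some $\mathbb R^s$. The cells can be chosen so that a given definable function is $C^1$ on each. The largest such $s$ is the dimension of the set. In particular, a definable subset of $\mathbb R^d$ has interior if its dimension is $d$, and is Lebesgue-null otherwise.
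- **(O3)** Dimension is preserved by closure and by definable bijections. If $\Sigma\subseteq\mathbb R^s\times\mathbb R^d$ is definable with $\dim\Sigma<s+d$, then the set of $u$ whose fibre $\Sigma_u$ has dimension $d$ is definable and has dimension less than $s$.

**Proof of Lemma 3.8.** It suffices to treat one architecture. By (O1), there is a definable set $\Theta$ containing exactly one parameter for each function that the architecture computes. We prove by induction on dimension that, for every definable $S\subseteq\Theta$, the functions $\{h_\theta:\theta\in S\}$ are covered by countably many patches. In dimension zero, $S$ is finite and we use patches with $s=0$.

By (O2), we may assume that $S$ is parametrised by a definable $C^1$ bijection $u\mapsto\theta(u)$ on an open set $O\subseteq\mathbb R^s$, with $s\ge1$. Put $g_u(x)=h_{\theta(u)}(x)$. The map $u\mapsto g_u$ is injective, and it is locally Lipschitz in the supremum norm.

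*Differentiability.* Let $\Sigma\subseteq O\times(0,1)^d$ be the set of points that have no neighbourhood on which $(u,x)\mapsto g_u(x)$ is $C^1$. It is definable, and $\dim\Sigma<s+d$ by (O2). By (O3), the set $E_1=\{u:\dim\Sigma_u=d\}$ has dimension less than $s$.

For $u\in O'=O\setminus\overline{E_1}$, the fibre $\Sigma_u$ is null. So for almost every $x$, the function is $C^1$ near $(u,x)$. Difference quotients and derivatives in $u$ are bounded by the local Lipschitz constant. By dominated convergence, $u\mapsto g_u$ is differentiable from $O'$ into $L^2$, and its derivative $Dg_u=\partial_ug_u(\cdot)$ is continuous.

*Injectivity of the derivative.* The set where $Dg_u$ is not injective is
$$E_2=\{u\in O':\ \text{some }w\ne0\text{ has }\partial_ug_u(x)\,w=0\text{ for all }x\in(0,1)^d\setminus\Sigma_u\}.$$
Here we use that $\partial_ug_u(\cdot)$ is continuous on the open set $(0,1)^d\setminus\Sigma_u$, which has full measure. The set $E_2$ is definable.

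Suppose that $\dim E_2=s$. By (O1) and (O2), there is then a continuous non-vanishing vector field $w(u)$ on an open ball with $Dg_u\,w(u)=0$. By Peano's theorem, it has a non-constant integral curve. Along this curve $g_u$ is constant in $L^2$, and hence as a continuous function. This contradicts the injectivity of $u\mapsto g_u$. So $\dim E_2<s$.

*Patches.* Fix $u_0\in O'\setminus E_2$. Let $W$ be the range of $Dg_{u_0}$, and let $2c>0$ be its least singular value. On a small closed ball around $u_0$ we have $\|Dg_u-Dg_{u_0}\|_{\rm op}\le c$, and integration along segments gives (5). Rescaling this ball to $2\mathbb B$ produces a patch. Countably many of the corresponding half-size balls cover $O'\setminus E_2$. The remaining set $(O\cap\overline{E_1})\cup E_2$ is definable and has dimension less than $s$, so the induction hypothesis covers it.

Finally, a difference $v$ of two functions in a patch satisfies $\|v\|\le\Lambda\|P_Wv\|$ for a constant $\Lambda$. As $W$ is finite-dimensional, $\|P_W(I-P_n)\|_{\rm op}\le1/(2\Lambda)$ for large $n$. Then $\|v\|\le2\Lambda\|P_nv\|$, so the image of the patch is a Lipschitz graph. ∎

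**Proof of Theorem 3.9.** Apply Lemma A.1 to the sets $\{g_u:u\in\mathbb B\}$ of Lemma 3.8. On the selected patch, let $\hat u$ minimise $|\hat M(g_u)|$ over $2\mathbb B$, and return $\hat h=g_{\hat u}$. With probability tending to one, the selected patch is a fixed one, with $h_0=g_{u_0}$ for some $u_0\in\mathbb B$. We analyse the estimator on that patch by the usual minimum distance argument. The case $s=0$ is trivial.

Put $M(u)=\Phi(h_0-g_u)$. By completeness and (5), $M$ vanishes only at $u_0$, and $G=\Phi\,Dg_{u_0}$ is injective. Compactness then gives $|M(u)|\ge c'|u-u_0|$ on $2\mathbb B$, for some $c'>0$.

Put $\Xi(u)=\sqrt N(\hat M(g_u)-M(u))$. A variance bound gives $|\Xi(u_0)|=O_{\mathbb P}(1)$. We also use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). If $u\mapsto f_u$ is $\Lambda$-Lipschitz in the supremum norm on a subset of $\mathbb R^s$, and $f_{u_0}=0$, then
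$$\mathbb E\sup_{|u-u_0|\le\delta}\sqrt N\,|(\hat{\mathbb E}-\mathbb E)f_u|\le C_s\Lambda\delta.$$
Applying it to $f_u=\phi_j(g_u-g_{u_0})$ and summing with weights $2^{-j}$ gives
$$\mathbb E\sup_{|u-u_0|\le\delta}|\Xi(u)-\Xi(u_0)|\le C_s\Lambda\delta.\tag{8}$$
Since $|\hat M(g_{\hat u})|\le|\hat M(g_{u_0})|$, we obtain
$$c'|\hat u-u_0|\le|M(\hat u)|\le2N^{-1/2}\sup_u|\Xi(u)|=O_{\mathbb P}(N^{-1/2}).$$
The patch is Lipschitz in the supremum norm, which proves the first claim.

By (8) and differentiability, uniformly over $w$ in bounded sets,
$$\sqrt N\,\hat M(g_{u_0+w/\sqrt N})=\Xi(u_0)-Gw+o_{\mathbb P}(1).$$
Let $\hat w=\sqrt N(\hat u-u_0)$ and $w^*=(G^*G)^{-1}G^*\Xi(u_0)$. Both are $O_{\mathbb P}(1)$, and $u_0$ is interior to $2\mathbb B$. Optimality of $\hat u$ and Pythagoras' theorem give
$$|G(\hat w-w^*)|^2=|\Xi(u_0)-G\hat w|^2-|\Xi(u_0)-Gw^*|^2\le o_{\mathbb P}(1).$$
Thus $\sqrt N(\hat h-h_0)=Dg_{u_0}w^*+o_{\mathbb P}(1)$ in $L^2$. The vector $w^*$ is a normalised sum of independent, identically distributed, centred vectors with finite variance. The central limit theorem completes the proof. ∎

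### A.6 Suboptimality

**Proof of Theorem 3.10.** (a) Take $\hat h$ from Algorithm 1. By Cauchy–Schwarz, replacing $h_0$ by $\hat h$ changes the value of each policy by at most $\Gamma\|\hat h-h_0\|$. A policy that maximises the estimated value to within $1/N$ therefore has suboptimality at most $2\Gamma\|\hat h-h_0\|+1/N$.

(b) At every context, $\max_ah_0(c,a)-h_0(c,\hat\pi(c))\le2\|\hat h-h_0\|_\infty$. Apply Theorem 3.9.

(c) Let $\pi_h=e^h/\int e^h\,d\mu$, which lies in $[e^{-2},e^2]$ when $|h|\le1$. By the Gibbs variational identity, the regularised suboptimality of $\pi$ equals $\int\mathrm{KL}(\pi\,\|\,\pi_{h_0})\,d\nu$.

Given an estimator $\hat h$, clip it to $[-1,1]$, and let $\pi_t=\pi_{(1-t)\hat h+th_0}$. Taylor's formula for the log-partition function gives, at each context,
$$\mathrm{KL}(\pi_{\hat h}\,\|\,\pi_{h_0})=\int_0^1(1-t)\,\mathrm{Var}_{\pi_t}(h_0-\hat h)\,dt\le\tfrac12e^2\|\hat h-h_0\|_\mu^2.$$

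Conversely, let $\hat\pi$ be a learnt policy density. Let $\hat\ell$ be $\log\hat\pi$ clipped to $[-2,2]$, and put $\hat h=\hat\ell-\int\hat\ell\,d\mu$. Then $|\hat\ell-\log\pi_{h_0}|\le2e\,|\sqrt{\hat\pi}-\sqrt{\pi_{h_0}}|$. Centring is a contraction in $L^2(\mu)$, and it maps $\log\pi_{h_0}$ to $h_0$. Hence
$$\|\hat h-h_0\|_\mu^2\le4e^2\int\big(\sqrt{\hat\pi}-\sqrt{\pi_{h_0}}\big)^2d\mu\le4e^2\,\mathrm{KL}(\hat\pi\,\|\,\pi_{h_0}).$$
Integrating the two bounds over contexts proves the equivalence. ∎
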